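# Optimal First-Order Methods for Hölder-Smooth Sums of Arbitrary Convex Losses of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a convex function whose gradient is $(p-1)$-Hölder continuous with constant $H$ takes order $(HD^p/\varepsilon)^{2/(3p-2)}$ black-box queries on a domain of diameter $D$. Xin and Deng recently lowered the exponent to $1/p$ for $\ell_p$ regression, using matrix–vector products and a constant that can be much larger than $H$. We show that neither the particular loss nor the larger constant is needed. Let $1\le p<2$, and let the objective be a sum of arbitrary known convex losses, each acting on at most $k$ coordinates of $Au$. Assuming only that the sum is Hölder smooth on the whole space, we give a deterministic method that needs $O_p(\sqrt k\,D(H/\varepsilon)^{1/p})$ products. It is not told $H$, $p$ or any norm of $A$. For fixed $k$ and $p$, this count is optimal among deterministic methods.

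A polynomial dependence on $k$ is necessary. There is a known loss of dimension $\widetilde O(Q^5)$ for which $Q$ deterministic products beat the black-box rate by at most a logarithm. For scalar losses and known $H$ and $p\in(1,2)$, the exponent $1/p$ is also attained without access to $A$, in rounds of polynomially many parallel gradient queries.

## 1 Introduction

We study the composite problem

$$
\min_{u\in\mathbb R^n}\Big\{F(u):=f(u)+\omega(u)=\sum_{i=1}^{I}\psi_i(A_iu)+\omega(u)\Big\}. \tag{1}
$$

Each loss $\psi_i:\mathbb R^{k_i}\to\mathbb R$ is convex, $k_i\le k$, and the blocks $A_i$ stack into a matrix $A\in\mathbb R^{m\times n}$. The term $\omega$ is a convex regularizer or constraint. The case $k=1$ contains every generalized linear model with a finite convex loss. Small values of $k$ cover multiclass models, group penalties and finite-element energies. Such functions are called partially separable (Griewank and Toint, 1982).

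Suppose that $\nabla f$ is $(p-1)$-Hölder with constant $H$. The universal method of Nesterov (2015) then has error $O(HD^p/T^{(3p-2)/2})$ after $T$ steps, and black-box methods cannot do better in high dimension (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Xin and Deng (2026) ask whether structure improves this rate. For $\psi_i(r)=|r-b_i|^p/p$ they obtain the error $O(m^{1-p/2}\|A\|^pD^p/T^p)$, with a matching lower bound. Three ingredients could account for the gain: the power loss, the replacement of $H$ by $m^{1-p/2}\|A\|^p$, and access to $A$. Which structure is responsible, and does it help under Nesterov's own hypothesis?

Classical smoothing does not answer this question. It treats each loss separately and adds up the worst-case errors. The Hölder condition only bounds the total roughness of the losses *at a common point*, and different losses can be rough in different places. For instance, let $p>1$, and let $\chi$ equal $|r|^p/p$ on $[-1,1]$ and continue along its tangents. A sum of $m$ widely spaced translates of $\chi$ has $H\le2$, while the termwise constants add up to at least $m$.

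We therefore smooth all losses around one point, the *anchor*. The surrogate is nowhere rougher than the losses are at the anchor. Far from the anchor it is a poor approximation, but minimizing it still removes a fixed fraction of the optimality gap. The amount of smoothing given to each loss is learned from the steps of the method.

### 1.1 Contributions

First, we construct the anchored surrogate for arbitrary convex losses. Its approximation error and the sum of its linearization errors are controlled by one quantity, which is bounded by the modulus of smoothness of $f$ itself (Theorem 2.5).

Second, we obtain a universal deterministic method whose error after $O(T)$ matrix–vector products is

$$
O\Big(\frac{H}{2-p}\Big(\frac{\sqrt k\,D}{T}\Big)^{p}\Big)
$$

plus an arbitrarily small tolerance. This holds for every $p\in[1,2)$ for which $f$ is Hölder smooth on $\mathbb R^n$ (Theorem 3.2 and Corollary 3.3). The bound does not involve $m$, $n$ or any constant of an individual loss. It is optimal for fixed $k$ and $p$. We count products and proximal steps, and we treat the $k$-dimensional computations on the known losses as free.

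Third, we show that access to $A$ alone does not give the gain. For a single known loss of dimension $O(Q^5\log Q)$, deterministic methods with $Q$ products are subject to the black-box lower bound up to a logarithm (Theorem 3.4). The improvement thus depends on the small dimension of the individual losses.

Finally, for $k=1$ and known $H$ and $p\in(1,2)$, we reach the same rate in $O(T)$ rounds of polynomially many gradient queries to $f$. This method sees neither $A$ nor the losses. We also prove a matching lower bound on rounds (Theorems 4.2 and 4.3).

### 1.2 Related work

**Universal methods.** Devolder, Glineur and Nesterov (2014) treat a Hölder-smooth function as an $L$-smooth one with an oracle error $\delta$. They show that black-box acceleration must accumulate this error, giving $LD^2/T^2+T\delta$. The finer function classes of Diakonikolas and Guzmán (2024) and the optimized methods of Zoll and Grimmer (2026) stay within the black-box model. Corollary 3.3(c) removes the accumulation for Lipschitz instances of (1), at the cost of a factor $k$ and a logarithm in the first term.

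**Smoothing and matrix–vector methods.** The bounds of Nesterov (2005), Beck and Teboulle (2012) and Xin and Deng (2026) multiply a constant of the loss by a norm of $A$. Karmarkar, O'Carroll and Sidford (2026) beat smoothing for two classes of matrix games, assuming bounded rows or entries. None of these bounds is in terms of the Hölder constant of the objective. Isotropic randomized smoothing saves parallel rounds at a polynomial cost in $n$ (Duchi, Bartlett and Wainwright, 2012; Bubeck et al., 2019). Diakonikolas and Guzmán (2024) avoid that cost when the subgradients near the optimum form a set of small mean width.

**Techniques used here.** Reducing the gap by a constant factor with a model built at the current point is the principle of iterative refinement (Adil et al., 2019). Jambulapati et al. (2024) extend it to losses that individually satisfy growth conditions. Accumulating squared increments block by block comes from AdaGrad (Duchi, Hazan and Singer, 2011). Comparing such sums with random signed sums follows Foster, Rakhlin and Sridharan (2017). The fact that convex envelopes inherit upper bounds on second differences is classical (see Kirchheim and Kristensen, 2001). Our lower bounds adapt the resisting oracle of Nemirovski and Yudin (1983) and the random construction of Nemirovski (1994).

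## 2 Problem formulation and anchored smoothing

All norms are Euclidean or spectral unless marked otherwise. The function $\omega$ is proper, closed and convex, its proximal map is available, and $\operatorname{dom}\omega$ has diameter at most a known $D>0$. If one knows only that a minimizer lies within $D/2$ of the starting point, one adds the indicator of that ball to $\omega$. We write $u^\star$ for a minimizer and $F^\star=F(u^\star)$. In Sections 2 and 3 the losses are known, and $A$ is accessed only through products $Au$ and $A^\top v$.

The *modulus of smoothness* of $f$ and its average are

$$
M(s):=\sup_{u\in\operatorname{dom}\omega,\ \|d\|\le s}\{f(u+d)+f(u-d)-2f(u)\},\qquad
\overline M(s):=\int_0^1M\big(s/\sqrt a\big)\,da .
$$

We assume throughout that $\overline M$ is finite. Both functions are nondecreasing and $M\le\overline M$. Since $\overline M(s)=2s^2\int_s^\infty M(r)r^{-3}dr$,

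$$
\overline M(cs)\le\max\{1,c^2\}\,\overline M(s)\qquad(c\ge0). \tag{2}
$$

We call $f$ *$(H,p)$-smooth* if $\|g-g'\|\le H\|u-u'\|^{p-1}$ for all $u,u'\in\mathbb R^n$, $g\in\partial f(u)$ and $g'\in\partial f(u')$. For $p=1$ the right side is read as $H$. For $1\le p<2$, this condition gives

$$
M(s)\le\frac2pHs^p,\qquad \overline M(s)\le\frac{4}{p(2-p)}Hs^p. \tag{3}
$$

### 2.1 Smoothing a single loss

Fix a finite convex function $\psi$ of at most $k$ variables, an anchor $\bar r$, and $\bar v\in\partial\psi(\bar r)$. Put

$$
\mu(w):=\psi(\bar r+w)+\psi(\bar r-w)-2\psi(\bar r).
$$

This function is even and convex, with $\mu(0)=0$. The subgradient inequality for $\psi(\bar r-w)$ gives

$$
\psi(\bar r+w)\le\psi(\bar r)+\langle\bar v,w\rangle+\mu(w). \tag{4}
$$

For $\theta>0$, let $\|\cdot\|_\theta$ be the gauge of $\{\mu\le\theta\}$. It is a seminorm. Its kernel is the union of the lines through $0$ on which $\mu$ vanishes, so it does not depend on $\theta$. We apply John's theorem (see Ball, 1997) on the orthogonal complement of this kernel. The inscribed ellipsoid of maximal volume gives a matrix $E_\theta\succeq0$ with

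$$
\|w\|_\theta^2\le w^\top E_\theta w\le k\|w\|_\theta^2 . \tag{5}
$$

That ellipsoid is unique and the level sets vary continuously, so $E_\theta$ is continuous in $\theta$.

**Definition 2.1 (Price of smoothing).** For $S\succeq0$, let

$$
P(S):=\int_0^\infty\min\{1,\operatorname{tr}(E_\theta S)\}\,d\theta\in[0,\infty].
$$

**Proposition 2.2.** *The function $P$ is concave, nondecreasing and subadditive. For $S,S',X\succeq0$ with $P(S)<\infty$,*

$$
P(S+S'+X)\le P(S+S')+P(S+X)-P(S). \tag{6}
$$

*For every $w$,*

$$
\mu(w)\le P(ww^\top)\le\int_0^1\mu\big(\sqrt{k/a}\;w\big)\,da, \tag{7}
$$

*with equality on the right when $k=1$.*

By (4) and (7), $P$ yields a majorant of $\psi$ that is a mixture of truncated quadratics. The surrogate is a convexified infimal convolution of this majorant with $\psi$.

**Definition 2.3 (Anchored smoothing).** For $S\succeq0$ with $P(S)<\infty$, let $\Psi(\cdot;S)$ be the convex envelope of

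$$
\widetilde\Psi(r;S):=\inf_w\ \frac12\Big\{\psi(2r-\bar r-w)+\psi(\bar r)+\langle\bar v,w\rangle+P(ww^\top+4S)\Big\}.
$$

For $k=1$ we have $P(w^2+4S)=\int_0^1\mu\big(\sqrt{(w^2+4S)/a}\big)\,da$, which is convex in $w$. No envelope is then needed, and evaluating $\Psi$ is a scalar convex minimization.

**Proposition 2.4.** *The function $\Psi(\cdot;S)$ is finite and convex, and it is nondecreasing in $S$. It satisfies*

$$
\psi(r)\le\Psi(r;S)\le\tfrac12\psi(\bar r)+\tfrac12\psi(2r-\bar r)+\tfrac12P(4S). \tag{8}
$$

*If $S^+=S+hh^\top$ and $P(S^+)<\infty$, then for every $r$,*

$$
\Psi(r+h;S^+)+\Psi(r-h;S^+)-2\Psi(r;S)\le2\big(P(4S^+)-P(4S)\big). \tag{9}
$$

The right side of (9) does not depend on $r$, and it telescopes along any sequence of steps.

### 2.2 Composite surrogate

Fix an anchor $\bar u\in\operatorname{dom}\omega$. Let $\mu_i$, $P_i$ and $\Psi_i$ be the objects above for the loss $\psi_i$ at $\bar r_i=A_i\bar u$. For an $n\times n$ matrix $\Sigma\succeq0$, set

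$$
f_\Sigma(u):=\sum_i\Psi_i\big(A_iu;\,A_i\Sigma A_i^\top\big),\qquad
\Pi(\Sigma):=\sum_iP_i\big(4A_i\Sigma A_i^\top\big).
$$

**Theorem 2.5.** *The function $\Pi$ is nondecreasing and subadditive, $\Pi(0)=0$, and*

$$
\Pi(\Sigma)\le24\,\overline M\big(\sqrt{k\operatorname{tr}\Sigma}\big). \tag{10}
$$

*The functions $f_\Sigma$ are finite and convex. For all $u,d\in\mathbb R^n$ and $\Sigma^+=\Sigma+dd^\top$, they satisfy:*

- **(S1)** $f\le f_\Sigma\le f_{\Sigma^+}$;
- **(S2)** $f_\Sigma\big(\tfrac12(\bar u+u)\big)\le\tfrac12f(\bar u)+\tfrac12f(u)+\tfrac12\Pi(\Sigma)$;
- **(S3)** $f_{\Sigma^+}(u+d)+f_{\Sigma^+}(u-d)-2f_\Sigma(u)\le2\big(\Pi(\Sigma^+)-\Pi(\Sigma)\big)$.

Inequality (10) is where the losses are recombined into $f$. All prices refer to the same point $\bar u$, so a single random perturbation of $\bar u$ accounts for all of them.

## 3 Optimal deterministic matrix–vector complexity

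Subsection 3.1 describes one stage of the method, which has a fixed anchor. Subsection 3.2 chains the stages, and Subsection 3.3 gives the lower bounds.

### 3.1 Accelerated proximal gradient with anchored smoothing

**Algorithm 1 (One stage).**

*Input:* an anchor $\bar u\in\operatorname{dom}\omega$, a length $T$, and a rule for the parameters $\gamma_t>0$.

*Initialize:* $y_0=z_0=\bar u$ and $\Sigma_0=0$.

For $t=1,\dots,T$:

1. Set $\alpha_t=1/(T+t)$ and $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$.
2. Compute $g_t\in\partial f_{\Sigma_{t-1}}(x_t)$.
3. Set $z_t=\operatorname{prox}_{\omega/\gamma_t}(z_{t-1}-g_t/\gamma_t)$.
4. Set $d_t=\alpha_t(z_t-z_{t-1})$, $\;y_t=x_t+d_t$ and $\Sigma_t=\Sigma_{t-1}+d_td_t^\top$.

*Output:* $y_T$.

The matrix $\Sigma_t$ is never formed. The method stores the small matrices $A_i\Sigma_tA_i^\top$ and updates them from $Ad_t$. They determine $\Pi_t:=\Pi(\Sigma_t)$. Step 2 costs one product $A^\top v$, where $v$ collects subgradients of the functions $\Psi_i$. One more product gives $Az_t$, and $Ax_t$, $Ad_t$ and $Ay_t$ follow by linear combination.

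The next lemma allows errors in the gradients, which Section 4 will need.

**Lemma 3.1.** *Run Algorithm 1 with any family of finite convex functions satisfying (S1)–(S3), with nondecreasing $\gamma_t$, and with $g_t+\xi_t$ in place of $g_t$ in step 3. Put $\tau_t:=\|z_t-z_{t-1}\|^2/D^2\le1$. Then*

$$
F(y_T)-F^\star\le\frac34\big(F(\bar u)-F^\star\big)+\frac94\Pi_T+\frac{D^2}{4T}\Big(\gamma_T-\sum_{t=1}^T\gamma_t\tau_t\Big)+\frac{D}{2T}\sum_{t=1}^T\|\xi_t\|. \tag{11}
$$

### 3.2 Upper bound on matrix–vector complexity

The full method receives $u_0\in\operatorname{dom}\omega$, the bound $D$ and a tolerance $\eta>0$.

**Schedule.** The first anchor is $\operatorname{prox}_{\omega/\gamma_0}(u_0-g_0/\gamma_0)$, where $g_0\in\partial f(u_0)$ and $\gamma_0=\eta/D^2$. For $j=0,1,2,\dots$, phase $j$ consists of eight stages of length $2^j$. The output of each stage is the anchor of the next.

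**Step sizes.** A stage of length $T$ uses

$$
\gamma_t:=\frac{T}{D^2}\,(\eta+\Pi_{t-1}). \tag{12}
$$

**Theorem 3.2.** *Let $T=2^j$. By the end of phase $j$, the method has used at most $32T$ matrix–vector products and $16T$ proximal evaluations. Its current point $u$ satisfies*

$$
F(u)-F^\star\le2\eta+5280\,\overline M\Big(\frac{\sqrt k\,D}{T}\Big).
$$

We have not tried to optimize the constant.

**Corollary 3.3.** *The same method has the following guarantees, with absolute implied constants.*

*(a) If $f$ is $(H,p)$-smooth with $1\le p<2$ and $\eta=\varepsilon/4$, it finds an $\varepsilon$-optimal point within*

$$
O\Big(1+\sqrt k\,D\Big(\frac{H}{(2-p)\varepsilon}\Big)^{1/p}\Big)
$$

*products.*

*(b) If $f(u)=\frac1p\|Au-b\|_p^p$ with $1\le p<2$, its error after $O(T)$ products is at most $2\eta+O\big(\frac1{2-p}(\|A\|_{2\to p}D/T)^p\big)$.*

*(c) If $M(s)\le\min\{\delta+Ls^2,\,Gs\}$ for all $s\ge0$, its error after $O(T)$ products is at most*

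$$
2\eta+O\Big(\delta+\frac{kLD^2}{T^2}\log\Big(e+\frac{GT}{LD}\Big)\Big).
$$

Since $\|A\|_{2\to p}^p\le m^{1-p/2}\|A\|^p$, part (b) contains the rate of Xin and Deng for each fixed $p$. Part (c) applies to sums of many nonsmooth losses whose kinks average out at the scale $D/T$.

### 3.3 Lower bounds on matrix–vector complexity

A *paired query* $(u,v)$ returns $(Au,A^\top v)$. We use the following result of Xin and Deng (2026, Theorem 3.4). Let $1\le p<2$, $m\ge8Q+18$ and $n\ge4Q+10$. For every deterministic method with $Q$ paired queries, there is an unregularized $\ell_p$ regression instance with a minimizer at distance $D/2$ from the start on which the error is at least $c\,m^{1-p/2}(\|A\|D/Q)^p$. Here $c>0$ is absolute.

The derivative of $|r|^p/p$ is $(p-1)$-Hölder with constant $2^{2-p}$. By Hölder's inequality, those instances are $(H,p)$-smooth with $H=2^{2-p}m^{1-p/2}\|A\|^p$. Their error is therefore $\Omega(H(D/Q)^p)$, so Corollary 3.3(a) is optimal for fixed $k$ and $p$.

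The next result shows that the gain disappears once the dimension of a loss is a large enough power of the budget.

**Theorem 3.4.** *For every $Q\ge2$ there are $m=O(Q^5\log Q)$ and a smooth convex loss $\psi:\mathbb R^m\to\mathbb R$ with the following property. Let $1\le p\le2$, let $n\ge2Q+2$, and let $\omega$ be the indicator of the unit ball. There is $H=H(p,Q)>0$ such that, for every deterministic method that knows $\psi$ and $H$ and makes $Q$ paired queries, some $A$ makes $f(u)=\psi(Au)$ an $(H,p)$-smooth function on which the output $\hat u$ satisfies*

$$
F(\hat u)-F^\star\ge\frac{H}{8\,(4\log m)^{p-1}\,(Q+1)^{(3p-2)/2}} .
$$

Hence any deterministic guarantee of the form $C(k)\,H(D/Q)^p$ for problem (1) must have $C(k)\ge k^{(2-p)/10}$ up to logarithmic factors.

## 4 Scalar losses with gradient access only

In this section $k=1$, and $f$ is $(H,p)$-smooth with known $H$ and $p\in(1,2)$. The method sees neither $A$ nor the losses. In each *round* it requests $\nabla f$ at a batch of points. For general Hölder-smooth functions in high dimension, polynomially large batches of feasible queries essentially do not improve on the sequential rate (Diakonikolas and Guzmán, 2020).

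For scalar losses, a random dilation about the anchor can replace the infimal convolution. Let $\lambda$ be uniform on $[\frac12,1]$, let $V\sim\mathcal N(0,\Sigma)$ be independent of it, and define

$$
\widehat f_\Sigma(x):=f(\bar u)+\mathbb E\,\lambda\Big[f\Big(\bar u+\frac{x+V-\bar u}{\lambda}\Big)-f(\bar u)\Big].
$$

Its gradient is an average of gradients of $f$:

$$
\nabla\widehat f_\Sigma(x)=\mathbb E\,\nabla f\Big(\bar u+\frac{x+V-\bar u}{\lambda}\Big). \tag{13}
$$

**Proposition 4.1.** *If $k=1$, the functions $\widehat f_\Sigma$ are finite and convex and satisfy (S1)–(S3), with the same $\Pi$ as in Theorem 2.5.*

We use the schedule of Subsection 3.2 with $\eta=HD^p$ and these surrogates. In a stage of length $T$, we estimate (13) from $\lceil T^{2p}\rceil$ fresh samples and replace (12) by

$$
\gamma_t:=\frac{216\,T B_T}{D^2},\qquad B_T:=\frac{4H}{p(2-p)}\Big(\frac DT\Big)^p .
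$$

A sample of $V$ is a Gaussian combination of the previous steps $d_t$.

**Theorem 4.2.** *Under the assumptions of this section, let $T=2^j$. By the end of phase $j$, this method has used at most $16T$ rounds of at most $\lceil T^{2p}\rceil$ gradient queries each. Its current point satisfies $\mathbb E F(u)-F^\star\le872\,B_T$.*

The theorem reduces the number of rounds. It does not reduce the total number of gradients. The next result, stated for the unit ball, shows that the number of rounds is optimal for fixed $p$.

**Theorem 4.3.** *Fix $p\in(1,2)$, integers $T,N\ge1$, and $R\ge1$. Let $n$ be large enough in terms of $T$, $N$ and $R$, and let $\omega$ be the indicator of the unit ball. Consider a randomized method that makes $T$ rounds of $N$ value and gradient queries. Suppose each query $u$ has $\mathbb E\|u\|^2\le R^2$, whatever the oracle answers. Then on some $(H,p)$-smooth instance of (1) with $k=1$, where $H$ depends only on $p$ and $T$, its expected error is at least $H/(64(T+1)^p)$.*

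The method of Theorem 4.2 meets the moment condition with $R$ independent of $n$.

## 5 Conclusion

For sums of convex losses of bounded dimension, the deterministic matrix–vector complexity of Hölder-smooth minimization has order $D(H/\varepsilon)^{1/p}$ for each fixed $p\in[1,2)$. Here $H$ is the constant that appears in the black-box theory, and the losses are otherwise arbitrary. With no bound on their dimension, the black-box exponent returns.

Two questions remain open. The optimal power of $k$ in the error lies between $(2-p)/10$ and $p/2$, and we have not determined it. We also do not know whether $\overline M$ can be replaced by $M$, which would remove the factor $1/(2-p)$ and the logarithm in Corollary 3.3(c).

## Appendix A. Proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Proposition 2.2

The map $x\mapsto\min\{1,x\}$ on $[0,\infty)$ is concave and nondecreasing, vanishes at zero, and has nonincreasing increments. The map $S\mapsto\operatorname{tr}(E_\theta S)$ is linear and nonnegative on $S\succeq0$. Integrating over $\theta$ gives concavity, monotonicity and (6). Subadditivity is (6) with $S=0$.

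For $c>0$, we have $\|w\|_\theta>c$ if and only if $\mu(w/c)>\theta$. By (5), the integrand of $P(ww^\top)$ therefore equals one for all $\theta<\mu(w)$. This proves the left side of (7). For the right side, (5) and Tonelli's theorem give

$$
P(ww^\top)\le\int_0^\infty\!\!\int_0^1\mathbf 1\{k\|w\|_\theta^2>a\}\,da\,d\theta=\int_0^1\mu\big(\sqrt{k/a}\,w\big)\,da .
$$

When $k=1$, both inequalities in (5) are equalities. ∎

#### A.1.2 Proof of Proposition 2.4

By (4), (7) and the monotonicity of $P$, the expression minimized in Definition 2.3 is at least

$$
\tfrac12\psi(2r-\bar r-w)+\tfrac12\psi(\bar r+w)\ge\psi(r).
$$

Since $\psi$ is convex, the envelope also lies above $\psi$. Taking $w=0$ gives the upper bound in (8), which is finite because $P(4S)\le4P(S)$. Monotonicity in $S$ is inherited from $P$.

We first prove (9) for $\widetilde\Psi$. Fix $w$ with $P(ww^\top+4S)<\infty$, and use $w\pm2h$ in the infimum defining $\widetilde\Psi(r\pm h;S^+)$. The argument of $\psi$ remains $2r-\bar r-w$, and the terms $\pm\langle\bar v,h\rangle$ cancel in the sum. By concavity and two applications of (6),

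$$
\begin{aligned}
\tfrac12\sum_\pm P\big((w\pm2h)(w\pm2h)^\top+4S^+\big)
&\le P(ww^\top+4S+8hh^\top)\\
&\le P(ww^\top+4S)+2\big(P(4S^+)-P(4S)\big).
\end{aligned}
$$

Taking the infimum over $w$ gives (9) for $\widetilde\Psi$.

Now let $e$ denote the right side of (9), and let $r=\sum_jc_jr_j$ be a convex combination. Then

$$
\sum_\pm\Psi(r\pm h;S^+)\le\sum_jc_j\sum_\pm\widetilde\Psi(r_j\pm h;S^+)\le2\sum_jc_j\widetilde\Psi(r_j;S)+e .
$$

The infimum of $\sum_jc_j\widetilde\Psi(r_j;S)$ over all such combinations is $\Psi(r;S)$. ∎

#### A.1.3 Proof of Theorem 2.5

Monotonicity, subadditivity and $\Pi(0)=0$ follow from the corresponding properties of the $P_i$.

To prove (10), let $X$ be a positive semidefinite quadratic form in a centered Gaussian vector, with mean $x>0$. Then $Y=X/x$ has $\mathbb EY=1$ and $\mathbb EY^2\le3$. We have $\min\{1,X\}\ge\min\{1,x\}\min\{1,Y\}$ and $\min\{1,Y\}\ge\frac23Y-\frac19Y^2$. Hence

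$$
\min\{1,x\}\le3\,\mathbb E\min\{1,X\},
$$

which also holds when $x=0$.

Let $V\sim\mathcal N(0,\Sigma)$, and apply this to $X=(A_iV)^\top E_{i,\theta}(A_iV)$, where $E_{i,\theta}$ is the matrix in (5) for block $i$. Integrating over $\theta$ and using (7),

$$
P_i(A_i\Sigma A_i^\top)\le3\,\mathbb E\int_0^1\mu_i\big(\sqrt{k/a}\,A_iV\big)\,da .
$$

For every $d\in\mathbb R^n$,

$$
\sum_i\mu_i(A_id)=f(\bar u+d)+f(\bar u-d)-2f(\bar u)\le M(\|d\|).
$$

Summing over $i$ and using $P_i(4S)\le4P_i(S)$ gives $\Pi(\Sigma)\le12\,\mathbb E\,\overline M(\sqrt k\|V\|)$. For $\Sigma\neq0$, (2) gives

$$
\overline M(\sqrt k\|V\|)\le\Big(1+\frac{\|V\|^2}{\operatorname{tr}\Sigma}\Big)\overline M\big(\sqrt{k\operatorname{tr}\Sigma}\big).
$$

Taking expectations proves (10).

In particular, every $P_i(A_i\Sigma A_i^\top)$ is finite. Properties (S1)–(S3) now follow by summing Proposition 2.4 over the blocks, with $h=A_id$. ∎

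### A.2 Proofs for Section 3

#### A.2.1 Proof of Lemma 3.1

All iterates lie in $\operatorname{dom}\omega$. Write $f_t=f_{\Sigma_t}$ and $F_t=f_t+\omega$. Let $\ell_t(u)=f_{t-1}(x_t)+\langle g_t,u-x_t\rangle$, so that $\ell_t\le f_{t-1}$. By (S1), $f_t(x_t-d_t)\ge\ell_t(x_t-d_t)$. Substituting this into (S3) gives

$$
f_t(y_t)\le\ell_t(y_t)+2(\Pi_t-\Pi_{t-1}).
$$

We have $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$, $\;T+t\le2T$ and $\Pi_t\ge\Pi_{t-1}$. Convexity of $\omega$ therefore yields

$$
(T+t)F_t(y_t)\le(T+t-1)F_{t-1}(y_{t-1})+\ell_t(z_t)+\omega(z_t)+4T(\Pi_t-\Pi_{t-1}). \tag{14}
$$

Let $w=\frac12(\bar u+u^\star)\in\operatorname{dom}\omega$. The three-point inequality for the proximal step gives

$$
\ell_t(z_t)+\omega(z_t)\le\ell_t(w)+\omega(w)+D\|\xi_t\|+\frac{\gamma_t}2\big(\|w-z_{t-1}\|^2-\|w-z_t\|^2-D^2\tau_t\big).
$$

By (S2), $\ell_t(w)+\omega(w)\le\frac12(F(\bar u)+F^\star+\Pi_T)$. Since $\gamma_t$ is nondecreasing, Abel summation gives

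$$
\sum_t\gamma_t\big(\|w-z_{t-1}\|^2-\|w-z_t\|^2\big)\le\gamma_TD^2 .
$$

Also $F_0(y_0)\le F(\bar u)$ by (S2) with $u=\bar u$, and $F\le F_T$ by (S1). Summing (14), we obtain

$$
2T\,F(y_T)\le TF(\bar u)+\frac T2\big(F(\bar u)+F^\star\big)+\frac{9T}2\Pi_T+\frac{D^2}2\Big(\gamma_T-\sum_t\gamma_t\tau_t\Big)+D\sum_t\|\xi_t\|.
$$

Divide by $2T$ and subtract $F^\star$. ∎

#### A.2.2 Proof of Theorem 3.2

*One stage.* The parameters (12) are nondecreasing. With $\xi_t=0$, inequality (11) gives

$$
F(y_T)-F^\star\le\frac34\big(F(\bar u)-F^\star\big)+\frac\eta4+\frac14\Big(10\,\Pi_T-\sum_t\Pi_{t-1}\tau_t\Big).
$$

Let $t_0\ge0$ be the largest index with $\sum_{t>t_0}\tau_t\ge10$, and put $t_0=0$ if there is none. In both cases

$$
\sum_{t>t_0}\tau_t\le11,\qquad\sum_t\Pi_{t-1}\tau_t\ge10\,\Pi_{t_0}.
$$

Since $\|d_t\|^2\le D^2\tau_t/T^2$, we have $\operatorname{tr}(\Sigma_T-\Sigma_{t_0})\le11D^2/T^2$. Subadditivity, (10) and (2) give

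$$
\Pi_T-\Pi_{t_0}\le\Pi(\Sigma_T-\Sigma_{t_0})\le264\,\overline M(\sqrt kD/T).
$$

Hence

$$
F(y_T)-F^\star\le\frac34\big(F(\bar u)-F^\star\big)+\frac\eta4+660\,\overline M(\sqrt kD/T). \tag{15}
$$

*The first anchor.* As in (4), $f(u)\le f(u_0)+\langle g_0,u-u_0\rangle+M(D)$ on $\operatorname{dom}\omega$. The three-point inequality at $u^\star$ then shows that the first anchor has gap

$$
\Delta_{-1}\le\eta/2+M(D). \tag{16}
$$

*The phases.* Let $\Delta_j$ be the gap after phase $j$, and put $\beta_j=\overline M(\sqrt kD/2^j)$ for $j\ge-1$. By (2), $\beta_{j-1}\le4\beta_j$. Since $(3/4)^8\le1/8$, eight applications of (15) give

$$
\Delta_j\le\tfrac18\Delta_{j-1}+\eta+2640\,\beta_j .
$$

Starting from (16), induction gives $\Delta_j\le2\eta+5280\,\beta_j$.

*The count.* The first anchor and its image under $A$ cost three products and one proximal step. Phases $0,\dots,j$ contain $8(2T-1)$ iterations, each with two products and one proximal step. ∎

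#### A.2.3 Proof of Corollary 3.3

Part (a) follows from Theorem 3.2 and (3).

For (b), the inequality $|r+h|^p+|r-h|^p\le2|r|^p+2|h|^p$ holds for $1\le p\le2$. It gives $M(s)\le\frac2p\|A\|_{2\to p}^ps^p$.

For (c), write $\overline M(s)=2\int_1^\infty M(cs)c^{-3}dc$ and split the integral at $c_0=\max\{1,G/(Ls)\}$. Using the first bound on $M$ below $c_0$ and the second above it gives $\overline M(s)\le\delta+2Ls^2(1+\log c_0)$. ∎

#### A.2.4 Proof of Theorem 3.4

*The loss.* Let $K=Q+1$ and $m=\lceil CK^5\log K\rceil$, where $C$ is a large absolute constant. Consider the complete $m$-ary tree with $K$ levels, the root being level 1. We assign a unit vector $w_\sigma\in\mathbb R^m$ to each node $\sigma$ so that:

- the children of each internal node carry an orthonormal basis;
- distinct nodes satisfy $|\langle w_\sigma,w_{\sigma'}\rangle|\le1/(32K^2)$.

To see that this is possible, fix the root vector and choose the bases independently and uniformly. A given pair violates the second condition with probability at most $2\exp(-m/(2048K^4))$. There are at most $m^{2K}$ pairs, so a union bound succeeds for large $C$.

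Write $\sigma\preceq\zeta$ if $\sigma$ lies on the path from the root to the leaf $\zeta$. Define

$$
y_\zeta=\sum_{\sigma\preceq\zeta}w_\sigma,\qquad
\psi(r)=\tau\log\sum_{\zeta}e^{\langle y_\zeta,r\rangle/\tau},\qquad
\tau=\frac1{4K^{3/2}\log m}.
$$

Then $\|y_\zeta\|\le K$ and $0\le\psi(r)-\max_\zeta\langle y_\zeta,r\rangle\le\frac1{4\sqrt K}$.

*The adversary.* Let $\sigma_1$ be the root and $c_1=w_{\sigma_1}$. On receiving the $t$-th query $(u_t,v_t)$, let $W_t$ be the orthogonal projection onto the span of $v_1,\dots,v_t$. Since $\operatorname{tr}W_t\le K$, some child $\sigma_{t+1}$ of $\sigma_t$ has $\|W_tw_{\sigma_{t+1}}\|^2\le K/m$. Put $c_{t+1}=w_{\sigma_{t+1}}-W_tw_{\sigma_{t+1}}$. Choose a unit vector $q_t$ orthogonal to $u_1,\dots,u_t$ and to $q_1,\dots,q_{t-1}$. Answer the query with the matrix $\sum_{s\le t}(c_s-c_{s+1})q_s^\top$.

After the method outputs $\hat u$, choose a unit vector $q_K$ orthogonal to $\hat u$, to all $u_t$ and to all earlier $q_t$. This is possible because $n\ge2K$. Put $c_{K+1}=0$ and

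$$
A=\sum_{s=1}^K(c_s-c_{s+1})q_s^\top .
$$

For $s>t$ we have $q_s\perp u_t$ and $c_s,c_{s+1}\perp v_t$. Thus all answers agree with $A$.

*The gap.* For every leaf $\zeta$ and every $t\le K$,

$$
\big|\langle y_\zeta,c_t\rangle-\mathbf 1\{\sigma_t\preceq\zeta\}\big|\le\frac K{32K^2}+K\sqrt{\frac Km}\le\frac1{16K}.
$$

Let $t(\zeta)$ be the largest $t$ with $\sigma_t\preceq\zeta$. Each coordinate of $A^\top y_\zeta-q_{t(\zeta)}$ along $q_1,\dots,q_K$ is at most $1/(8K)$ in absolute value. Therefore

$$
\|A^\top y_\zeta-q_{t(\zeta)}\|\le\frac1{8\sqrt K}. \tag{17}
$$

We may assume $\|\hat u\|\le1$. The leaf $\sigma_K$ gives $f(\hat u)\ge-\frac1{8\sqrt K}$. At the unit vector $-K^{-1/2}\sum_tq_t$, inequality (17) gives $f\le(-1+\frac18+\frac14)K^{-1/2}$. Hence $F(\hat u)-F^\star\ge\frac1{2\sqrt K}$.

*The Hölder constant.* By (17), $\|A^\top y_\zeta\|\le2$. So $\|\nabla f\|\le2$, and the Hessian of $f$ has norm at most $4/\tau$. It follows that

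$$
\|\nabla f(u)-\nabla f(u')\|\le4\min\{1,\|u-u'\|/\tau\}\le4\tau^{1-p}\|u-u'\|^{p-1}.
$$

With $H=4\tau^{1-p}$, the bound claimed in the theorem equals $\frac1{2\sqrt K}$. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Proposition 4.1

The function $\widehat f_\Sigma$ is an average of convex functions, and it is finite because $f$ grows polynomially. By Jensen's inequality it is nondecreasing in $\Sigma$. The quantity $\lambda[f(\bar u+d/\lambda)-f(\bar u)]$ is nonincreasing in $\lambda$, so

$$
f(x)\le\widehat f_0(x)\le\tfrac12f(\bar u)+\tfrac12f(2x-\bar u). \tag{18}
$$

This proves (S1).

*Reduction to hinges.* Let $\nu_i$ be the second derivative, as a measure, of $r\mapsto\psi_i(\bar r_i+r)$. This function equals an affine function plus $\int\chi_b(r)\,\nu_i(db)$, where $\chi_b(r)=(r-b)_+$ for $b\ge0$ and $\chi_b(r)=(b-r)_+$ for $b<0$. Note that $\lambda\chi_b(r/\lambda)=\chi_{\lambda b}(r)$.

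Let $\rho_i^2=A_i\Sigma A_i^\top$, and let $Z$ be standard normal. Up to an affine function that does not depend on $\Sigma$,

$$
\widehat f_\Sigma(x)=\sum_i\int\kappa_{b,\rho_i}\big(A_i(x-\bar u)\big)\,\nu_i(db),\qquad
\kappa_{b,\rho}(r):=\mathbb E\,\chi_{\lambda b}(r+\rho Z).
$$

The slopes of $\kappa_{b,\rho}$ lie in an interval of length one. Unless $b=\rho=0$, its second derivative is the density of $\lambda b-\rho Z$. That density is at most $\min\{2/|b|,\,1/(\sqrt{2\pi}\rho)\}$, and hence at most

$$
L_b(\rho):=\frac2{\max\{|b|,2\rho\}},
$$

where $L_0(0)=\infty$.

We also have $\mu_i(w)=\int(|w|-|b|)_+\,\nu_i(db)$. The integral $\int_0^1(s/\sqrt a-|b|)_+\,da$ equals $s^2/|b|$ for $s<|b|$ and $2s-|b|$ otherwise. Its derivative with respect to $s^2$ is $1/\max\{|b|,s\}$. The equality case of (7) therefore gives

$$
\Pi(\Sigma)=\sum_i\int\Big[\,2\int_0^{\rho_i^2}L_b(\sqrt v)\,dv\Big]\nu_i(db). \tag{19}
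$$

*Property (S2).* The heat equation gives $\kappa_{b,\rho}-\kappa_{b,0}\le\frac12\int_0^{\rho^2}L_b(\sqrt v)\,dv$. By (19), $\widehat f_\Sigma\le\widehat f_0+\frac14\Pi(\Sigma)$. Now apply (18).

*Property (S3).* Fix $i$ and $b$, and write $\rho=\rho_i$, $h=A_id$ and $\rho_+^2=\rho^2+h^2$. Then $\kappa_{b,\rho_+}(r\pm h)=\mathbb E\,\kappa_{b,\rho}(r\pm(1+Z)h)$. Since $\mathbb E(1+Z)^2=2$,

$$
\kappa_{b,\rho_+}(r+h)+\kappa_{b,\rho_+}(r-h)-2\kappa_{b,\rho}(r)\le\min\{\sqrt2|h|,\;2L_b(\rho)h^2\}.
$$

We may assume $h\ne0$. There are two cases.

- If $2|h|\le\max\{|b|,2\rho\}$, then $L_b(\rho)\le\sqrt2L_b(\rho_+)$.
- Otherwise $L_b(\rho_+)\ge1/(\sqrt2|h|)$.

In both cases the minimum is at most

$$
4L_b(\rho_+)h^2\le4\int_{\rho^2}^{\rho_+^2}L_b(\sqrt v)\,dv .
$$

Integrating against $\nu_i$, summing over $i$ and using (19) proves (S3). ∎

#### A.3.2 Proof of Theorem 4.2

Consider a stage of length $T$, and let $\xi_t$ be the sampling error. Since $\operatorname{tr}\Sigma_t\le D^2$, a sample point $U$ in (13) satisfies

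$$
\mathbb E\|U-\bar u\|^2\le\mathbb E(2D+2\|V\|)^2\le16D^2,
$$

conditionally on any history. By Hölder smoothness and Jensen's inequality, $\mathbb E\|\nabla f(U)-\nabla f(\bar u)\|^2\le H^2(4D)^{2(p-1)}$. Hence $\mathbb E\|\xi_t\|\le4HD^{p-1}/T^p$. The last term of (11) thus has expectation at most $2H(D/T)^p\le B_T$.

By (10), (2) and (3), $\Pi_T\le24B_T(1+\sum_t\tau_t)$. The two middle terms of (11) add up to at most

$$
54B_T\Big(1+\sum_t\tau_t\Big)+54B_T\Big(1-\sum_t\tau_t\Big)=108B_T .
$$

Each stage therefore multiplies the expected gap by at most $\frac34$ and adds at most $109B_T$. The expected gaps after the phases satisfy $\Delta_j\le\frac18\Delta_{j-1}+436B_{2^j}$. By (16), $\Delta_{-1}\le\frac52HD^p\le B_1$. Since $B_{T/2}\le4B_T$, induction gives $\Delta_j\le872B_{2^j}$. The number of rounds is $1+8(2T-1)\le16T$. ∎

#### A.3.3 Proof of Theorem 4.3

Let $K=T+1$, $\beta=K^{-1/2}$ and $\delta=\beta/(4K)$. Draw a uniformly random orthonormal system $q_1,\dots,q_K$. Put $\pi_0(u)=\beta$ and $\pi_j(u)=\langle q_j,u\rangle$ for $j\ge1$, and define

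$$
f(u)=\frac1p\sum_{j=1}^K\big(\pi_{j-1}(u)-\pi_j(u)-\delta\big)_+^p .
$$

This is an instance of (1) with $k=1$ and $\|A\|\le2$. The function $r\mapsto r_+^{p-1}$ is $(p-1)$-Hölder with constant one. Hence $f$ is $(H,p)$-smooth with $H=2^pK^{1-p/2}$. It vanishes at the unit vector $\beta\sum_jq_j$, so $F^\star=0$.

Run the method against a truncated oracle that uses only the terms $j\le t$ in round $t$. Treat the output, which we may take to lie in the unit ball, as a query of round $K$. In this run, a query $u$ of round $t$ is a function of $q_1,\dots,q_{t-1}$ and the random seed. So $\mathbb E\,\pi_j(u)^2\le R^2/(n-K)$ for all $j\ge t$.

Let $\mathcal G$ be the event that $|\pi_j(u)|<\delta/2$ for every round $t$, every query $u$ of that round and every $j\ge t$. By Chebyshev's inequality and a union bound,

$$
\mathbb P(\mathcal G^c)\le\frac{4NK^2R^2}{\delta^2(n-K)}\le\frac12
$$

for large $n$. On $\mathcal G$, the terms $j>t$ vanish near each query of round $t$, so the truncated run and the true run coincide.

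On $\mathcal G$, the output $\hat u$ also satisfies

$$
\sum_j\big(\pi_{j-1}(\hat u)-\pi_j(\hat u)-\delta\big)\ge\beta-\frac\delta2-K\delta\ge\frac\beta2 .
$$

Jensen's inequality then gives

$$
f(\hat u)\ge\frac Kp\Big(\frac\beta{2K}\Big)^p=\frac H{p\,4^pK^p}\ge\frac H{32K^p}.
$$

The expected error over the random instance is thus at least $H/(64K^p)$, and so is the expected error on some fixed instance. ∎
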